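# Conditional optimality of the metastable state in pre-training and fine tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a spherical perceptron with a margin, learned in dimension $N$ from $\alpha N$ labelled and $\beta N$ unlabelled examples. Its saddle-point equation can have a metastable solution with a large generalization error, and it has been an open question whether any efficient technique can escape from it. We prove that none can, under one hardness hypothesis. The hypothesis says that a hidden direction takes exponential time to find from linearly many samples when the first two conditional moments of the data are exactly Gaussian. It involves no threshold. Under this hypothesis, beating the error of the smallest stable solution by any fixed amount takes time $e^{\Omega(N)}$, whatever the form of the classifier. Message passing attains this error, so the spinodal line is the exact computational threshold. The proof is an unconditional reduction, which removes first the conditional mean and then the conditional variance of the data. It also covers other single-index models with a spherical teacher and finitely many regular types of examples.

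## 1. Introduction

Pre-training uses unlabelled data to find structure, and fine tuning uses labels to turn that structure into a classifier. Ohzeki [1] proposed a solvable model of the two stages: Gaussian data with an empty margin around an unknown hyperplane. His replica calculation gave several solutions for the same amount of data. One has a small generalization error, while another is metastable and traps message passing. Similar transitions occur in other unsupervised and semi-supervised models [2, 3]. Reference [1] ends by asking for techniques that escape from the metastable state.

It is widely conjectured that no efficient technique exists, and that approximate message passing (AMP) is optimal in such models [4, 5]. The evidence concerns restricted algorithms. AMP is optimal among first-order methods [6]. For spiked matrices it is optimal among polynomials of constant degree [7], and this was recently extended to growing degree [8] and to degree $o(N)$ [9]. For unrestricted algorithms, Nagda and Wein [10] derived the optimal weak test in the spiked Wigner model from the hardness of strong detection. Their assumption already contains the sharp spectral threshold. On the algorithmic side, Cao and Vempala [11] find an empty margin in polynomial time from polynomially many unlabelled samples, which is a different regime from that of [1].

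In the present study we derive the optimality of the metastable state from an assumption of a much coarser kind. Suppose that the projection of the data on a hidden direction has mean zero and variance one, given any side information attached to the sample. Efficient algorithms are then believed to need about $d^{3/2}$ samples in dimension $d$, and statistical-query and low-degree bounds support this belief [12–14]. We assume that $O(d)$ samples require exponential time. From this we obtain the exact optimal error of all subexponential-time learners in the model of [1], for every margin and all $\alpha$ and $\beta$. The learners may output arbitrary classifiers, including deep networks.

The proof turns moment-matched samples into data for the perceptron. The conditional mean is created by running AMP backwards, which uses the saddle-point equation. The conditional variance is created by embedding the samples in a Gaussian matrix of larger dimension, which uses the stability of the solution. The first step builds on the conditioning technique for AMP [6, 15]. The second is related to spectral planting [16] and to average-case reductions by random rotations [17]. Its main new ingredient is an embedding that matches several Gram matrices exactly without disturbing the law of the hidden direction (Lemma 5).

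Section 2 defines the model and states the theorem, and Section 3 proves it. Section 4 computes the threshold for small margins and shows that the hard phase is not empty. Section 5 concludes.

## 2. Analysis of efficient learning from labelled and unlabelled data

### 2.1 Problem setting

Let $\varphi$ be the standard normal density, $Dt=\varphi(t)dt$ and $H(x)=\int_x^\infty Dt$. The teacher $w$ is uniform on the unit sphere of $\mathbb R^N$. A *profile* is a bounded function $f\ge0$ with $\int Du\,f(u)=1$. An example with profile $f$ has density $f(\langle w,x\rangle)$ with respect to $\mathcal N(0,I_N)$.

Fix a margin $h\ge0$ and multiply each labelled feature vector by its label. The labelled and unlabelled examples of [1] then have the profiles
$$
f_1(u)=\frac{\mathbf 1\{u>h\}}{H(h)},\qquad f_2(u)=\frac{\mathbf 1\{|u|>h\}}{2H(h)} .
$$
The learner receives $\lfloor\alpha_kN\rfloor$ independent examples of type $k$, with $\alpha_1=\alpha$ and $\alpha_2=\beta$, and knows the types.

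We allow finitely many further types, provided that their profiles are regular in the following sense. Let $\mu_{\omega,\sigma}$ be the law with density proportional to $f(\omega+\sigma\zeta)\varphi(\zeta)$. We call $f$ *regular* if, for each $\sigma_0>0$, the following hold uniformly in $\omega\in\mathbb R$ and $\sigma\in[\sigma_0,1]$:

- the variance of $\mu_{\omega,\sigma}$ is bounded;
- after standardization to mean zero and variance one, $\mu_{\omega,\sigma}$ has a bounded density and a bounded exponential moment of some positive order.

The profile $f_1$ is regular because $\mu_{\omega,\sigma}$ is log-concave with variance at most one. For $f_2$, and for any profile bounded away from zero, the density of $\mu_{\omega,\sigma}$ is at most a constant times $\varphi$. These profiles are therefore regular too.

A learner outputs a classifier $\phi:\mathbb R^N\to\{\pm1\}$. Its generalization error $\mathrm{err}_w(\phi)$ is the probability of a mistake on a fresh labelled example. For a unit vector $v$ with $\langle v,w\rangle=\sqrt q$, the classifier $\mathrm{sign}\langle v,\cdot\rangle$ has error
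$$
\mathcal E(q)=\frac1{H(h)}\int_h^\infty Du\;H\Big(u\sqrt{q/(1-q)}\Big).
$$
This function is continuous and strictly decreasing.

Running time covers both training and one evaluation of $\phi$. We work with real arithmetic, in which Gaussian variables, the fixed scalar functions defined by the profiles, and standard matrix factorizations have polynomial cost.

### 2.2 Replica-symmetric solution

Let $u$ have law $f_k(u)Du$, and let $(\omega_q)_{0\le q\le1}$ be a Brownian bridge from $0$ to $u$. Put
$$
\sigma_q=\sqrt{1-q},\qquad \zeta_q=(u-\omega_q)/\sigma_q .
$$
Given the path up to time $q$, the variable $\zeta_q$ has law $\mu_{\omega_q,\sigma_q}$. Let $g_q$ and $V_q$ be its conditional mean and variance, and set $I_k(q)=\mathbb E g_q^2$. The saddle-point equation is
$$
\Delta(q):=q-\sum_k\alpha_kI_k(q)=0. \tag{1}
$$
With $z_\pm=(h\pm\sqrt q\,t)/\sqrt{1-q}$, the two basic terms are
$$
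I_1=\frac1{H(h)}\int Dt\,\frac{\varphi(z_-)^2}{H(z_-)},\qquad
I_2=\frac1{2H(h)}\int Dt\,\frac{(\varphi(z_-)-\varphi(z_+))^2}{H(z_-)+H(z_+)} . \tag{2}
$$
Apart from normalizing factors, (1) is the equation obtained in [1] when the learner knows the margin. We do not rely on its replica derivation.

Since $\Delta(0)\le0$, the smallest stable solution is
$$
q_-=\inf\{q\in[0,1):\Delta(q)>0\},
$$
with $q_-=1$ if the set is empty. When (1) has a metastable solution and a lower-error solution, $q_-$ is the metastable one.

We need one identity. Let $F(q,\omega)=\int Ds\,f_k(\omega+\sigma_qs)$. Then
$$
g_q/\sigma_q=\partial_\omega\log F,\qquad \partial_\omega^2\log F=(V_q-1)/\sigma_q^2 .
$$
The process $\omega$ is Brownian motion with drift $\partial_\omega\log F$, and $F$ solves the backward heat equation. By Itô's formula, $g_q/\sigma_q$ is a martingale and
$$
\frac{d}{dq}\,\frac{I_k(q)}{1-q}=\frac{\mathbb E(1-V_q)^2}{(1-q)^2}. \tag{3}
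$$

### 2.3 Hardness hypothesis and main result

For $u\in\mathbb R^n$ and a unit vector $w\in\mathbb R^N$, let $\mathcal G(u,w)$ be the law of
$$
uw^\top+G(I-ww^\top),
$$
where $G$ is a standard Gaussian $n\times N$ matrix. A *model* is the law of a pair $(y,u)$, where $y$ is finite-dimensional side information and $u$ is real with finite variance. An *instance* consists of a uniform direction $w$, independent pairs $(y_i,u_i)_{i\le n}$, and a matrix $X\sim\mathcal G(u,w)$. Only $(y,X)$ is observed.

A model is *moment-matched* if there is a constant $B$ such that, for every $y$, the conditional law of $u$ has mean $0$, variance $1$, density at most $B$, and $\mathbb E[e^{|u|/B}\mid y]\le2$.

**Hypothesis H.** *For every moment-matched model and all $C,c>0$ there is $\eta>0$ with the following property. Consider any algorithm that runs in time $e^{\eta d}$ on an instance with dimension $d$, hidden direction $\xi$ and $\lfloor Cd\rfloor$ samples. For all large $d$, it outputs a unit vector $\hat\xi$ with $|\langle\hat\xi,\xi\rangle|\ge c$ with probability less than $c$.*

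This is an exponential-time form, at linear sample size, of the usual conjecture for non-Gaussian component analysis [12, 13] and for generative exponent at least three [14]. Unlike [14], it allows $u$ to have exponential tails. The bound on the density excludes the discrete laws that lattice methods can solve [18].

**Theorem 1.** *Fix $h\ge0$, finitely many regular profiles including $f_1$, and numbers $\alpha_k\ge0$.*

*(a) For all $\delta,\gamma>0$, a polynomial-time learner with $\delta N$ additional labelled examples achieves $\mathrm{err}_w\le\mathcal E(q_-)+\gamma$ with probability tending to one.*

*(b) Assume Hypothesis H. For all $\gamma,p>0$ there are $\delta,\eta>0$ such that every learner running in time $e^{\eta N}$ satisfies*
$$
\mathbb P\big(\mathrm{err}_w\le\mathcal E(q_-)-\gamma\big)<p\qquad\text{for all large }N,
$$
*even if it receives $\delta N$ additional examples of every type.*

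Part (a) is the familiar state evolution of AMP [15], and we include a short proof for completeness. Part (b) is the new result. Applied to linear classifiers, it bounds the overlap of every subexponential-time estimator of $w$ by $\sqrt{q_-}+o(1)$. Its proof uses Hypothesis H for a single explicit model.

An assumption of this kind is necessary. If all types with $\alpha_k>0$ have mean zero and variance one, then (3) gives $q_-=0$. The conclusion of (b) then contains the hardness asserted by H for those profiles.

## 3. Reduction to a moment-matched model

We write "w.h.p." for "with probability tending to one". For matrices, and for vectors indexed by examples, $A\approx B$ means $\|A-B\|_F/\sqrt N\to0$ in probability. The norm $\|\cdot\|$ is the operator norm. Constructions that fail with probability $o(1)$ are completed arbitrarily on the exceptional event. We use standard concentration bounds for Gaussian matrices and quadratic forms [19].

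We first make the solution strictly stable. If $q_-=1$, part (b) is trivial, so let $q_-<1$. Replace every $\alpha_k$ by $\alpha_k+2\delta$. The smallest solution $q_*$ of the new equation is the first point at which the $C^1$ function $\Delta/\sum_kI_k$ reaches $2\delta$. Thus $q_*\downarrow q_-$ as $\delta\downarrow0$. By Sard's theorem, this function has a positive derivative at $q_*$ for almost every small $\delta$. Fix such a $\delta$ with
$$
\mathcal E(q_*)\ge\mathcal E(q_-)-\gamma/2. \tag{4}
$$

From now on, $\alpha_k$ and $\Delta$ denote the new quantities. Put $a=\sum_k\alpha_k$ and $n=\lfloor aN\rfloor$. Let $\mathcal M_0$ be the model in which $y=k$ has probability $\alpha_k/a$ and $u$ has law $f_k(u)Du$. An instance of $\mathcal M_0$ w.h.p. contains all the examples that the learner in (b) needs. Expectations below include the average over $k$.

By (1) and (3), $(1-q_*)\Delta'(q_*)=1-a\,\mathbb E(1-V_{q_*})^2$. Therefore
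$$
a\,\mathbb E(1-V_{q_*})^2<1. \tag{5}
$$

### 3.1 Approximate data suffice

The first lemma shows that the data need only be simulated to a small accuracy on the scale $\sqrt N$. This holds even though the margin is a hard constraint. Let $\mathcal K_\tau$ be the Ornstein–Uhlenbeck kernel $x\mapsto\tau x+\sqrt{1-\tau^2}\,g$, where $g$ is standard Gaussian.

**Lemma 1.** *For all $p,\eta>0$ there are $\tau<1$ and $\epsilon>0$ with the following property. Suppose that a learner succeeds with probability at least $p$ on an instance $(w,y,X)$ of $\mathcal M_0$, where success depends only on $w$ and the output. Let $X'$ be coupled to the instance so that $\|X-X'\|_F\le\epsilon\sqrt N$ w.h.p. Then, for large $N$ and with probability at least $p/4$ over the coupling, the learner applied to*
$$
\big(y,\ \tau^2X'+\sqrt{1-\tau^4}\,G\big)
$$
*succeeds with conditional probability at least $e^{-\eta N}$. Here $G$ is a fresh standard Gaussian matrix.*

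*Proof.* Given $(w,y)$, the matrix $X$ has density $\mathcal L(X)=\prod_if_{y_i}(\langle w,x_i\rangle)$ with respect to the Gaussian measure. Draw $X_1$ from $\mathcal K_\tau(X,\cdot)$, and then draw $X_2$ from
$$
\mathcal K_\tau(X_1,dX_2)\,\mathcal L(X_2)\big/\mathcal K_\tau\mathcal L(X_1).
$$
By reversibility, this is the conditional law of $X$ given $X_1$. Hence $(w,y,X_2)$ is again an instance. With probability at least $p/2$ over $(w,y,X)$, the learner therefore succeeds on $X_2$ with conditional probability at least $p/2$.

Condition on $(w,y,X,X')$, and compare the path $(X_1,X_2)$ with two plain steps of $\mathcal K_\tau$ started at $X'$. The relative entropy is
$$
D=\frac{\tau^2\|X-X'\|_F^2}{2(1-\tau^2)}+\mathbb E\Big[\log\frac{\mathcal L(X_2)}{\mathcal K_\tau\mathcal L(X_1)}\,\Big|\,w,y,X\Big].
$$
The second term is nonnegative. Its mean is $n$ times the average over $k$ of
$$
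\int Du\,\big(f_k\log f_k-\mathcal K_\tau f_k\log\mathcal K_\tau f_k\big),
$$
which tends to zero as $\tau\to1$ by bounded convergence. Choose first $\tau$ and then $\epsilon$. By Markov's inequality, we can ensure that $D\le p\eta N/4$ outside an event of probability $p/8+o(1)$.

An event of probability at least $p/2$ under the first path law has probability at least $\exp(-2(D+\log2)/p)$ under the second. This proves the claim. ∎

The second lemma extracts a vector from an arbitrary classifier, in the spirit of Goldreich and Levin [20].

**Lemma 2.** *For each $\gamma>0$ there are $c_\gamma>0$ and a polynomial-time procedure that queries a classifier $\phi$ and outputs a vector $\hat s$ with $|\hat s|\le1$. Suppose that $w=\sqrt q\,v+\sqrt{1-q}\,s$ with $v,s$ orthonormal, and that $\mathrm{err}_w(\phi)\le\mathcal E(q)-\gamma/2$. Then, for large $N$, $|\langle\hat s,s\rangle|\ge c_\gamma$ with probability at least $c_\gamma$.*

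*Proof.* Work in $L^2(\mathcal N(0,I_N))$. Put $\chi(x)=\frac12[f_1(\langle w,x\rangle)-f_1(-\langle w,x\rangle)]$, so that $1-2\,\mathrm{err}_w(\phi)=\langle\phi,\chi\rangle$. Let $E_s$ average over the coordinate along $s$. The function $E_s\chi$ has the sign of $\langle v,x\rangle$, and so
$$
\langle\phi,E_s\chi\rangle\le\|E_s\chi\|_1=1-2\mathcal E(q).
$$
It follows that $\langle\phi,(1-E_s)\chi\rangle\ge\gamma$.

Choose $\tau\in(0,1)$, depending only on $h$ and $\gamma$, with $\|\chi-\mathcal K_\tau\chi\|_2\le\gamma/2$. The operator $\mathcal K_\tau$ is self-adjoint and commutes with $E_s$. The Gaussian Poincaré inequality along $s$ then gives
$$
\gamma/2\le\langle(1-E_s)\mathcal K_\tau\phi,\chi\rangle\le\|\chi\|_2\,\|\partial_s\mathcal K_\tau\phi\|_2 .
$$
The gradient of $\mathcal K_\tau\phi$ is $\tau(1-\tau^2)^{-1/2}$ times the vector $\mathbb E_g[g\,\phi(\tau x+\sqrt{1-\tau^2}g)]$, which has norm at most one. For Gaussian $x$, this vector therefore has a constant inner product with $\pm s$ with constant probability. Estimate it from $N^2$ draws of $g$, with mean squared error at most $1/N$, and project the estimate onto the unit ball. ∎

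### 3.2 Removal of the conditional mean

One step of message passing can be undone.

**Lemma 3.** *Let $(y,u)$ be a model and let $n/N\to a$. Put $m=\mathbb E[u\mid y]$, $\theta=a\,\mathbb Em^2$ and $r=\theta/(1+\theta)$, and suppose that $\theta>0$. With an independent standard normal $z$, define*
$$
t=\sqrt r\,u+\sqrt{1-r}\,z,\qquad u'=\sqrt{1-r}\,(u-m)-\sqrt r\,z .
$$
*Take an instance of the model $((y,t),u')$ in dimension $N-1$, with matrix $\tilde X$ and hidden direction $\tilde s$. Let $[v\ W]$ be an independent Haar orthogonal $N\times N$ matrix with first column $v$. Regard $m$ and $t$ as vectors in $\mathbb R^n$, and put $e=m/|m|$ and*
$$
X'=\Big(t+\frac{1-r}{\sqrt r}\,m\Big)v^\top+(I-ee^\top)\tilde XW^\top . \tag{6}
$$
*Then there is a coupled instance $(w,y,X)$ of the original model with $X\approx X'$ and $w=\sqrt r\,v+\sqrt{1-r}\,W\tilde s$.*

*Proof.* Start from an instance $(w,y,X)$. The vector $(X-uw^\top)^\top e$ equals $\rho b$, where $b$ is a uniform unit vector orthogonal to $w$ and $\rho^2$ is an independent $\chi^2_{N-1}$ variable. Decomposing the Gaussian part of $X$ gives
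$$
X=uw^\top+\big(\rho e+(I-ee^\top)z\big)b^\top+(I-ee^\top)G'P .
$$
Here $P$ projects onto $\{w,b\}^\perp$, and $z\in\mathbb R^n$ and $G'$ are standard Gaussian and independent of $(w,b,y,u)$. By the law of large numbers, $\rho e\approx m/\sqrt\theta$. Also $(I-ee^\top)z\approx z$.

Put $v=\sqrt r\,w+\sqrt{1-r}\,b$ and $s=\sqrt{1-r}\,w-\sqrt r\,b$. Direct substitution gives
$$
uw^\top+(z+m/\sqrt\theta)b^\top=\Big(t+\frac{1-r}{\sqrt r}m\Big)v^\top+u's^\top .
$$
Since $\mathbb E[mu']=0$, we have $u'\approx(I-ee^\top)u'$.

The pair $(v,s)$ is a uniform orthonormal pair, independent of $(y,u,z,G')$. Complete $v$ to a Haar matrix $[v\ W]$, and set $\tilde s=W^\top s$ and $\tilde X=(u's^\top+G'P)W$. These have the required joint law, and $X\approx X'$. ∎

We iterate the lemma along the state evolution
$$
q_0=0,\qquad \frac{q_{j+1}}{1-q_{j+1}}=\frac{a\,\mathbb Eg_{q_j}^2}{1-q_j}.
$$
The right side is positive and, by (3), strictly increasing in $q_j$. Hence $q_j$ increases strictly to $q_*$. We write the index $j$ in place of $q_j$, and $*$ in place of $q_*$. For $j\ge1$, let $\mathcal M_j$ be the model
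$$
y_j=(k,\omega_1,\dots,\omega_j),\qquad u_j=\zeta_j-\frac{\sigma_j}{\sigma_{j-1}}\,g_{j-1}.
$$

We check that Lemma 3 turns $\mathcal M_j$ into $\mathcal M_{j+1}$. The conditional mean $m_j$ of $u_j$ satisfies
$$
m_j/\sigma_j=g_j/\sigma_j-g_{j-1}/\sigma_{j-1},
$$
where the last term is absent for $j=0$. Martingale increments are orthogonal, so $\theta_j/\sigma_j^2=\sigma_{j+1}^{-2}-\sigma_j^{-2}$. Equivalently, $1-r_j=\sigma_{j+1}^2/\sigma_j^2$.

The transition of the Brownian bridge can then be written as
$$
\omega_{j+1}-\omega_j=\sigma_j\sqrt{r_j}\big(\sqrt{r_j}\,\zeta_j+\sqrt{1-r_j}\,z\big),\qquad
\zeta_{j+1}=\sqrt{1-r_j}\,\zeta_j-\sqrt{r_j}\,z .
$$
Given $y_j$, the variables $t$ and $\omega_{j+1}$ thus determine each other. Since $u_j-m_j=\zeta_j-g_j$, we also have $u'=u_{j+1}$.

The limit of these models is the centred model
$$
\mathcal M_*:\qquad y_*=(k,\omega_*),\qquad u_*=\zeta_*-g_* .
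$$
Its conditional variance is $V_*$. Given $y_*$, the history $(\omega_1,\dots,\omega_j)$ comes from a Brownian bridge that is independent of $u_*$, so we can sample it ourselves.

Moreover, $\mathbb E(u_j-u_*)^2\to0$ by continuity of the bridge and of the martingale. Suppose that an instance of $\mathcal M_*$ has hidden direction $s$. Adding $(u_j-u_*)s^\top$ to its matrix gives an instance of $\mathcal M_j$. For large $j$, this changes the matrix by an arbitrarily small multiple of $\sqrt N$ in Frobenius norm.

The map (6) is 1-Lipschitz in $\tilde X$, so errors are not amplified when we apply it $j$ times. We obtain the following statement.

**Step A.** *For each $\epsilon>0$ there is $j$ such that an instance of $\mathcal M_*$ in dimension $N-j$ can be transformed, in polynomial time, into a matrix that is w.h.p. within $\epsilon\sqrt N$ of an instance of $\mathcal M_0$. The hidden directions satisfy*
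$$
w=\sqrt{q_j}\,v+\sqrt{1-q_j}\,Ws,
$$
*where $v$ is a known unit vector and $W$ is a known isometry into $v^\perp$. The transformation is 1-Lipschitz in the input matrix.*

### 3.3 Finitely many variances

The next step needs a conditional variance that takes finitely many values. We arrange this exactly. An approximation would not suffice, because the exponent supplied by Hypothesis H depends on the model and must be fixed before $\epsilon$.

Fix a large $\Omega$, and first consider examples with $|\omega_*|\le\Omega$. For each $k$, choose a bounded, compactly supported function $\chi_k$ with
$$
\int\chi_kf_k\,du=\int u\chi_kf_k\,du=0,\qquad\int u^2\chi_kf_k\,du=1 .
$$
Such a function exists because $1,u,u^2$ are linearly independent on any set of positive measure.

Adding $\lambda\chi_kf_k$ to the conditional density of $u$ preserves its mass and mean, and changes $V_*$ by $\lambda/\sigma_*^2$. For $|\lambda|\le\lambda_0(\Omega)$, the new density lies between half and twice the old one. Also, $V_*$ is bounded away from zero on $|\omega_*|\le\Omega$.

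Take a sufficiently fine finite grid of positive numbers covering the range of $V_*$ there. The conditional law of $u_*$ is then a mixture of two centred laws whose variances are the neighbouring grid points. Add the index $\ell$ of the grid point to the side information, and put $u_\circ=u_*$.

For examples with $|\omega_*|>\Omega$, let $\bar V$ be an upper bound on $V_*$ and put $u_\circ=\sqrt{\bar V/V_*}\,u_*$. These examples form one further class, of variance $\bar V$.

This defines a centred model $\mathcal M_\circ$ with classes $\ell=1,\dots,K$ of positive probability and variances $V_\ell>0$. We can recover $\mathcal M_*$ from it at the cost of
$$
n_0=\lceil2aN\,\mathbb P(|\omega_*|>\Omega)\rceil
$$
dimensions, as follows.

Take an instance $(s,y,X)$ of $\mathcal M_\circ$ in dimension $N'$. Draw an $n_0\times(N'+n_0)$ matrix $G_0\sim\mathcal G(0,s_1)$, where $s_1$ is an auxiliary uniform direction. Let $W$ be a uniform isometry onto $\ker G_0$. Given $G_0$, the direction $s_1$ is uniform in this kernel. Hence $(Ws,G_0)$ has the law of $(s_1,G_0)$.

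With a fresh Gaussian $G$, the matrix $XW^\top+G(I-WW^\top)$ has law $\mathcal G(u_\circ,Ws)$, conditionally on $G_0$. Replace each of its rows $x$ with $|\omega_*|>\Omega$ by
$$
\sqrt{V_*/\bar V}\;x+\sqrt{1-V_*/\bar V}\;x_0,
$$
using a different row $x_0$ of $G_0$ each time. There are enough rows w.h.p. This proves the following statement.

**Step B.** *An instance of $\mathcal M_\circ$ in dimension $N'$ can be transformed, in polynomial time and w.h.p., into an instance of $\mathcal M_*$ in dimension $N'+n_0$. The hidden direction changes by a known isometry, and the transformation is 1-Lipschitz in the matrix.*

Let $n_\ell$ be the size of class $\ell$, and put $N'=N-j-n_0$ and $b_\ell=\lim n_\ell/N'$. By (5) and the boundedness of $V_*$, we can choose $\Omega$ and then the grid so that $n_0<N/3$ and
$$
\sum_\ell b_\ell(1-V_\ell)^2<1. \tag{7}
$$
These choices do not depend on $j$.

Finally, let $\mathcal M_{\rm src}$ be $\mathcal M_\circ$ with $u_\circ$ replaced by $\tilde u=u_\circ/\sqrt{V_\ell}$. By regularity of the profiles, it is moment-matched.

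### 3.4 Removal of the conditional variance

In this subsection we write $N$ for $N'$ and condition on the classes. Let $G$ be a standard Gaussian $n\times N$ matrix, with one block of rows $G_\ell$ for each class. Define
$$
A_\ell=\frac{G_\ell^\top G_\ell}{N},\qquad D_\ell=\frac1{V_\ell}-1,\qquad z=1-\sum_\ell b_\ell(1-V_\ell),\qquad M=zI+\sum_\ell D_\ell A_\ell .
$$
Under (7), pure noise already contains directions that look as if the variances $V_\ell$ had been planted along them.

**Lemma 4.** *Assume (7). There is a constant $C$ with $C^{-1}I\preceq M\preceq CI$ w.h.p. Given $G$, draw $s_0\sim\mathcal N(0,M^{-1}/N)$ and put $s=s_0/|s_0|$. Then $|s_0|\to1$, the direction $s$ is uniform, and there is a coupled matrix $X^{\rm g}\approx G$ with*
$$
X^{\rm g}\sim\mathcal G(u^{\rm g},s),
$$
*where $u^{\rm g}$ is independent of $s$ and has independent $\mathcal N(0,V_\ell)$ entries in class $\ell$. In particular, $N^{-1}\mathrm{tr}(A_\ell M^{-1})\to b_\ell V_\ell$.*

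*Proof.* Put
$$
Z(m)=\frac1m-\sum_\ell\frac{b_\ell D_\ell}{1+D_\ell m},
$$
so that $Z(1)=z$. The quantity
$$
m^2Z'(m)=-1+\sum_\ell b_\ell\Big(\frac{D_\ell m}{1+D_\ell m}\Big)^2
$$
is nondecreasing while all $1+D_\ell m$ are positive. By (7) it is negative at $m=1$. Thus $Z$ decreases strictly on $(0,m_1]$ for some $m_1>1$ with all $1+D_\ell m_1>0$.

*Positivity.* Let $D$ be the diagonal matrix with entries $D_\ell$ in class $\ell$. Gordon's min–max theorem [21] gives, for a closed set $\mathcal S\subset\mathbb R^n$,
$$
\mathbb P\big(Gx\in\mathcal S\text{ for some unit }x\big)\le2\,\mathbb P\big(\mathrm{dist}(g,\mathcal S)\le|g'|\big),
$$
where $g\in\mathbb R^n$ and $g'\in\mathbb R^N$ are independent standard Gaussian vectors. If $|u-g|\le|g'|$, then
$$
u^\top Du\ \ge\ u^\top Du+\frac{|u-g|^2-|g'|^2}{m_1}\ \ge\ \sum_i\frac{D_{ii}g_i^2}{1+D_{ii}m_1}-\frac{|g'|^2}{m_1}=-NZ(m_1)+o(N).
$$
Hence $M\succeq(Z(1)-Z(m_1)-o(1))I$ w.h.p. The upper bound on $M$ follows from $\|G\|=O(\sqrt N)$.

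*Trace and determinant.* The Marchenko–Pastur equation [22] states that
$$
N^{-1}\mathrm{tr}\Big(Z(m)I+\sum_\ell D_\ell A_\ell\Big)^{-1}\to m
$$
for small $m>0$. By the positivity just proved, the limit is analytic in $m$ on $(0,1]$, so the identity extends to that interval. Thus $N^{-1}\mathrm{tr}M^{-1}\to1$, which gives $|s_0|\to1$.

Integrating the trace from $Z=\infty$ shows that the normalized log-determinant tends to
$$
-\log m+mZ(m)-1+\sum_\ell b_\ell\log(1+D_\ell m).
$$
Indeed, this expression has derivative $mZ'(m)$, and it equals $\log Z(m)+o(1)$ as $m\to0$. At $m=1$ we obtain
$$
N^{-1}\log\det M\to z-1-\sum_\ell b_\ell\log V_\ell . \tag{8}
$$

*Coupling.* Let $Q$ be the law of $(s_0,G)$. Let $P$ be the law under which $s_0\sim\mathcal N(0,I/N)$ and the matrix has the conditional law required of $X^{\rm g}$. On $\{M\succ0\}$,
$$
2\log\frac{dQ}{dP}=\log\det M+N(1-z)|s_0|^2+\sum_\ell n_\ell\log V_\ell+\big(|s_0|^{-2}-1\big)\sum_\ell D_\ell|G_\ell s_0|^2 .
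$$
By (8), this is $o(N)$ on a rotation-invariant event of $Q$-probability tending to one. Condition $Q$ on that event. Its relative entropy with respect to $P$ is then $o(N)$. By the chain rule, so is the mean relative entropy of the conditional laws given $s_0$.

The law $P(\cdot\mid s_0)$ is Gaussian with covariance at most $\max(1,\max_\ell V_\ell)$. Talagrand's inequality [23] bounds the squared quadratic Wasserstein distance by twice this constant times the relative entropy. This gives the coupling.

Finally, $s_0^\top A_\ell s_0=|X^{\rm g}_\ell s|^2/N+o(1)\to b_\ell V_\ell$. Given $G$, this quadratic form concentrates around $N^{-1}\mathrm{tr}(A_\ell M^{-1})$, which proves the last claim. ∎

Now take an instance $Y\sim\mathcal G(\tilde u,\xi)$ of $\mathcal M_{\rm src}$ in a smaller dimension $d$, and put
$$
S_\ell=V_\ell\,Y_\ell^\top Y_\ell/N .
$$
We embed $\mathbb R^d$ in $\mathbb R^N$ so that all $K$ Gram matrices match exactly and the unknown $\xi$ is sent near a vector distributed as $s_0$.

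**Lemma 5.** *Assume (7). There are $c_0,C>0$, depending only on $(b_\ell,V_\ell)_\ell$, such that the following holds when $d/N\to c\in(0,c_0]$. From $G$ and $(S_\ell)$ one can compute in polynomial time a random $N\times d$ matrix $U$ for which, w.h.p.,*
$$
\|U\|\le C,\qquad U^\top A_\ell U=S_\ell\quad(1\le\ell\le K).
$$
*Moreover, $|U\xi-s_0|\to0$ in probability for a vector $s_0$ whose conditional law given $(G,Y,\xi)$ is $\mathcal N(0,M^{-1}/N)$.*

*Proof.* *Subspaces on which all the forms are scalar.* We first construct $N\times N_1$ matrices $E_1,\dots,E_K$, with $N_1=\lfloor c_1N\rfloor$ for a small constant $c_1$, such that
$$
\|E_i\|\le C,\qquad E_i^\top A_\ell E_{i'}=\delta_{ii'}\Gamma_{\ell i}\,I, \tag{9}
$$
where $\Gamma$ is a fixed invertible $K\times K$ matrix. The matrix
$$
\Gamma^0_{\ell i}=\lim N^{-1}\mathrm{tr}(A_\ell A_i)=b_\ell b_i+\delta_{\ell i}b_\ell
$$
is positive definite. We take $\Gamma=\Gamma^0(I+J)$, where $J$ is the all-ones matrix.

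Generate $K^2N_1$ vectors in sequence, cycling through $i=1,\dots,K$. At each step, let $P$ project onto the orthogonal complement of all earlier vectors and their images under every $A_\ell$. The new vector is $x=PA_i^{1/2}g/\sqrt N$, with a fresh Gaussian $g$. The resulting vectors are orthogonal, both in the usual sense and for every form $A_\ell$.

The corank of $P$ is $O(c_1N)$. By the Hanson–Wright inequality and a union bound, w.h.p. all the vectors satisfy
$$
|x|\le C,\qquad x^\top A_\ell x=\Gamma^0_{\ell i}+O(c_1)+o(1).
$$
Group them into cycles $(x_1,\dots,x_K)$, and assign $N_1$ cycles to each index $i$. For a cycle assigned to $i$, solve the linear system
$$
\sum_{i'}\pi_{i'}\,x_{i'}^\top A_\ell x_{i'}=\Gamma_{\ell i}\qquad(1\le\ell\le K).
$$
For small $c_1$, the solution is close to a column of $I+J$, so all $\pi_{i'}$ lie in $[1/2,3]$. Use $\sum_{i'}\sqrt{\pi_{i'}}\,x_{i'}$ as a column of $E_i$. This proves (9).

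*A Gaussian first guess.* Fix $\nu>0$ so small that $\Sigma=M^{-1}-\nu\sum_iE_iE_i^\top$ is positive semidefinite. Let $U_0$ have $d$ independent $\mathcal N(0,\Sigma/N)$ columns. Let $Z_i$ be independent $N_1\times d$ matrices with $\mathcal N(0,\nu/N)$ entries. Then
$$
U_1=U_0+\sum_iE_iZ_i
$$
has independent $\mathcal N(0,M^{-1}/N)$ columns.

Put $R_\ell=S_\ell-U_1^\top A_\ell U_1$. By Lemma 4 and Gaussian covariance concentration, both terms are within $C\sqrt c+o(1)$ of $b_\ell V_\ell I$. Both also have quadratic form tending to $b_\ell V_\ell$ at $\xi$. For $S_\ell$ these statements use $|\tilde u_\ell|^2/n_\ell\to1$. Hence
$$
\|R_\ell\|\le C\sqrt c+o(1),\qquad \xi^\top R_\ell\,\xi\to0, \tag{10}
$$
with $C$ independent of $c$.

*Exact correction.* Let $\Pi_i$ project $\mathbb R^{N_1}$ onto the orthogonal complement of the columns of $E_i^\top A_\ell U_0$, $1\le\ell\le K$. Its rank is at least $N_1-Kd$. Write the polar decomposition
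$$
\Pi_iZ_i=Q_iB_i^{1/2},\qquad B_i=Z_i^\top\Pi_iZ_i .
$$
For small $c$, we have $B_i\succeq(\nu c_1/4)I$ w.h.p.

By (9) and the definition of $\Pi_i$, the matrix $U_1^\top A_\ell U_1$ depends on the parts $\Pi_iZ_i$ only through the additive term $\sum_i\Gamma_{\ell i}B_i$. Define
$$
B_i'=B_i+\sum_\ell(\Gamma^{-1})_{i\ell}R_\ell .
$$
By (10), $B_i'$ is positive definite w.h.p. if $c_0$ is small. Obtain $U$ from $U_1$ by replacing each $\Pi_iZ_i$ with $Q_iB_i'^{1/2}$. Then $U^\top A_\ell U=S_\ell$ for every $\ell$, and $\|U\|\le C$.

*The image of $\xi$.* Condition on $(G,Y,\xi)$, the $E_i$, $U_0$, the parts $(I-\Pi_i)Z_i$, and the $B_i$. These determine the $B_i'$. The $Q_i$ remain independent Haar frames in the ranges of the $\Pi_i$. The directions of the vectors $Q_iB_i'^{1/2}\xi$ are therefore independent and uniform in those ranges, just as the directions of $Q_iB_i^{1/2}\xi$ are.

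Form $s_0$ from $U\xi$ by rescaling each $Q_iB_i'^{1/2}\xi$ to length $(\xi^\top B_i\xi)^{1/2}$. Then $s_0$ has the same conditional law as $U_1\xi$, as required. By (10), $\xi^\top(B_i'-B_i)\xi\to0$, so the rescaling moves $U\xi$ by $o(1)$. ∎

By Lemma 5, the matrices $G_\ell U$ and $\sqrt{V_\ell}\,Y_\ell$ have the same Gram matrix. Choose $O_\ell$ uniformly among the orthogonal matrices with
$$
O_\ell G_\ell U=\sqrt{V_\ell}\,Y_\ell ,
$$
and output the matrix $X'$ with blocks $X'_\ell=O_\ell G_\ell$.

**Step C.** *There is a coupled instance $(s,y,X)$ of $\mathcal M_\circ$, with the same side information as $Y$, such that $X\approx X'$ and $|s-U\xi|\to0$ in probability.*

*Proof.* Condition throughout on the side information and on $\tilde u$, and put $u_\ell=\sqrt{V_\ell}\,\tilde u_\ell$. Take $s_0$ from Lemma 5. Then take $(s,X^{\rm g})$ from Lemma 4, using only $(s_0,G)$ and fresh randomness.

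Given $\xi$ and the Gram matrices, the blocks $Y_\ell$ are independent. The law of each is invariant under left multiplication by the orthogonal matrices that fix $\tilde u_\ell$. The objects $U$, $s_0$ and $X^{\rm g}$ depend on $Y$ only through the Gram matrices. Conditionally on all of these and on $G$, the $O_\ell$ are therefore independent, and each is uniform among the orthogonal matrices that send $G_\ell U\xi$ to $u_\ell$.

We have $G_\ell U\xi\approx X^{\rm g}_\ell s=u_\ell^{\rm g}$. Let $T_\ell$ be the plane rotation taking the direction of $u^{\rm g}_\ell$ to that of $G_\ell U\xi$. Then $\|T_\ell-I\|_F\to0$. Since $\|X^{\rm g}\|=O(\sqrt N)$,
$$
X'_\ell\approx O_\ell T_\ell X_\ell^{\rm g}\approx u_\ell s^\top+O_\ell T_\ell X^{\rm g}_\ell(I-ss^\top)=:X_\ell .
$$
The conditional law of $O_\ell T_\ell$ is uniform among the maps that send the direction of $u_\ell^{\rm g}$ to that of $u_\ell$. It thus depends only on $u^{\rm g}$.

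Given $(s,u^{\rm g})$, these maps are consequently independent of the Gaussian matrix $X^{\rm g}(I-ss^\top)$, and they preserve its law. Hence $X\sim\mathcal G(u,s)$ with $s$ uniform. ∎

### 3.5 Proof of Theorem 1

*Part (b).* Put $d=\lfloor c_0N/2\rfloor$. Apply Steps C, B and A, in this order, to an instance of $\mathcal M_{\rm src}$ with $n$ samples in dimension $d$. The last two steps are 1-Lipschitz, so the couplings compose.

For every fixed $\epsilon>0$, we obtain in polynomial time data $(y,X')$ and a known $N\times d$ matrix $\tilde U$, which is $U$ followed by isometries. There is a coupled instance $(w,y,X)$ of $\mathcal M_0$ such that, w.h.p.,
$$
\|X-X'\|_F\le\epsilon\sqrt N,\qquad w=\sqrt{q_j}\,v+\sqrt{1-q_j}\,s,\qquad |s-\tilde U\xi|=o(1),\qquad\|\tilde U\|\le C. \tag{11}
$$
Here $v$ and $s$ are orthonormal and $q_j\le q_*$. The model $\mathcal M_{\rm src}$ and the constants $c_0$ and $C$ do not depend on $\epsilon$.

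Suppose that (b) fails for the $\delta$ chosen in (4). Then, for every $\eta>0$, some learner running in time $e^{\eta N}$ achieves error at most $\mathcal E(q_-)-\gamma$ on $\mathcal M_0$ with probability at least $p/2$, for infinitely many $N$. By (4), this error is at most $\mathcal E(q_j)-\gamma/2$.

Choose $\tau$ and $\epsilon$ from Lemma 1 for $p/2$ and $\eta$, and construct $X'$. Repeat the following trial $\lceil e^{2\eta N}\rceil$ times:

1. Add fresh noise to $X'$ as in Lemma 1, and run the learner.
2. Apply Lemma 2 to its classifier to obtain $\hat s$.
3. Record the two unit vectors parallel to $\tilde U^\top\hat s$, if this vector is nonzero.

With probability at least $p/8-o(1)$, some trial has $|\langle\hat s,s\rangle|\ge c_\gamma$. By (11), the list then contains a vector whose overlap with $\xi$ is at least $c_2=c_\gamma/(2C)$. The constant $c_2$ does not depend on $\eta$.

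It remains to select a good vector from the list. Put
$$
\psi(u)=\tfrac14\big(\sin u-\tfrac12e^{3/2}\sin2u\big).
$$
This function is odd, and it satisfies $|\psi|<1$ and $\int Du\,u\psi(u)=0$. So the profile $1+\psi$ is moment-matched. Enlarge $\mathcal M_{\rm src}$ by drawing each sample from this profile with probability $1/2$, and record the choice in the side information. The enlarged model is moment-matched. For a constant $C'$, a set of $\lfloor C'd\rfloor$ samples w.h.p. contains $n$ samples of the old kind and $d$ of the new kind.

Let $\hat\xi$ be a unit vector with overlap $\rho$, and let $x$ be a sample of the new kind. Then
$$
\mathbb E\,\psi(\langle\hat\xi,x\rangle)=\sum_{i\text{ odd}}\hat\psi_i^2\rho^i,
$$
where $\hat\psi_i$ are the Hermite coefficients of $\psi$. The right side is strictly increasing in $\rho$. By Hoeffding's inequality, the $d$ new samples estimate it within $O(\sqrt\eta)$ for the whole list, w.h.p. For small $\eta$, the vector with the largest estimate therefore has overlap at least $c_2/2$.

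The total time is $e^{O(\eta d)}$. Only boundedly many $N$ correspond to a given $d$, so the algorithm can guess $N$ at a constant cost in probability. The model, the sample ratio, the overlap and the success probability are all independent of $\eta$. Since $\eta$ is arbitrary, this contradicts Hypothesis H.

*Part (a).* After $\delta N$ labelled examples are added, the left side of (1) is negative on every compact subset of $[0,q_-]\cap[0,1)$. On a given such subset it remains negative if all sample sizes are reduced slightly. We may therefore form an instance with independent types whose state evolution reaches $\mathcal E(q_j)<\mathcal E(q_-)+\gamma$ after a bounded number of steps.

Now read (6) forwards. The direction of $X^\top m$ approximates $v$, and $Xv-(1-r)m/\sqrt r\approx t$. Restricting $X$ to $v^\perp$ and adding $eg^\top$, with a fresh Gaussian $g$, gives an approximate instance of the next model.

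The conditional means are Lipschitz functions of the side information, because $V_q$ is bounded. Errors of size $o(\sqrt N)$ thus remain of that size over a bounded number of steps. The vectors $v$ from the successive steps combine into a unit vector of overlap $\sqrt{q_j}+o(1)$, whose linear classifier has the required error. ∎

## 4. Saddle point at small margin

For small margins the threshold in Theorem 1 is explicit, and it lies far above the amount of data that determines the teacher. In this section only $f_1$ and $f_2$ are present, with their original sample sizes. Let $I_0$ denote $I_1$ at $h=0$, and define
$$
\lambda_{\rm sp}(\alpha)=\frac\pi2\sup_{0<q<1}\sqrt{1-q}\,(1+q)^{3/2}\Big(1-\frac{\alpha I_0(q)}q\Big).
$$
This number is positive because $I_0(q)\to0$ as $q\to1$. It tends to $3\sqrt3\,\pi/8$ as $\alpha\to0$.

**Proposition 2.** *Fix $\alpha,\lambda>0$ and put $\beta=\lambda/h^2$. Let first $N\to\infty$ and then $h\to0$.*

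*(i) A learner with no time limit has error tending to zero.*

*(ii) If $\lambda>\lambda_{\rm sp}(\alpha)$, then $\mathcal E(q_-)\to0$.*

*(iii) If $\lambda<\lambda_{\rm sp}(\alpha)$, then $\mathcal E(q_-)$ stays bounded away from zero.*

*Proof.* Put $b=t\sqrt{q/(1-q)}$. Uniformly for $q$ bounded away from one,
$$
\varphi(z_-)-\varphi(z_+)=\frac{2h\,b\,\varphi(b)}{\sqrt{1-q}}+O(h^3|b|),\qquad H(z_-)+H(z_+)=1+O(h).
$$
Inserting these in (2) and evaluating the Gaussian integral gives
$$
\frac{\alpha I_1+\beta I_2}{q}=(1+o(1))\left[\frac{\alpha I_0(q)}q+\frac{2\lambda}{\pi\sqrt{1-q}\,(1+q)^{3/2}}\right],
$$
uniformly on each interval $(0,\bar q]$ with $\bar q<1$.

If $\lambda>\lambda_{\rm sp}$, the bracket exceeds one by a fixed amount for all $q$. Hence $q_-\to1$, which proves (ii). If $\lambda<\lambda_{\rm sp}$, the bracket is less than one at some fixed $\bar q<1$. Hence $q_-\le\bar q$ for small $h$, which proves (iii).

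For (i), choose any unit vector $v$ whose slab $\{|\langle v,x\rangle|\le h\}$ contains no unlabelled example. The teacher is one such vector. Slabs have VC dimension $O(N)$. By the $\epsilon$-net theorem [24], w.h.p. every empty slab has probability $O(\beta^{-1}\log\beta)=o(h)$ under the data distribution.

Put $\theta^2=1-\langle v,w\rangle^2$. The slab of $v$ has probability at least $(1-2H(h))(1-h/\theta)$, so $\theta=O(h)$. The labelled examples then determine the sign of $v$. ∎

Under Hypothesis H, Theorem 1 and Proposition 2 show that efficient learning to vanishing error has its threshold at
$$
\beta=\frac{\lambda_{\rm sp}(\alpha)+o(1)}{h^2}.
$$
For any smaller positive value of $\beta h^2$, the data determine a nearly perfect classifier, but finding one takes exponential time.

## 5. Conclusion

We have shown that a subexponential-time technique for escaping the metastable state of the perceptron with a margin would also find a hidden direction in moment-matched data from linearly many samples. Under Hypothesis H no such technique exists. The smallest stable solution of the saddle-point equation then gives the best generalization error of any efficient combination of pre-training and fine tuning, for any architecture.

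The two conditions that define this solution have separate roles in the proof. The saddle-point equation allows the conditional mean of the data to be simulated, and linear stability allows the conditional variance to be simulated. The remaining information lies in moments of order three and higher.

The lower bound is conditional, and it is restricted to a spherical teacher. The reduction also spends time $e^{\eta N}$ for arbitrarily small $\eta$, which is why the hypothesis must concern exponential time. It remains open whether a polynomial-time hypothesis suffices, and whether the argument extends to discrete weights or to teachers with hidden units.
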